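\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ed}{\mathcal{E}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Heterogeneous Opinion Dynamics with Random Interactions:\\ A Convergence Exponent That Is Asymptotically Sharp\\ for Small Confidence Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the bounded confidence dynamics of Cheng, Chen, Mei and Bullo. There are $n\geq3$ agents with opinions in a Euclidean unit ball and confidence bounds at least $r$. They interact through independent random digraphs, each digraph having probability at least $\delta$. The known convergence time is $\delta^{-T_n}$, up to a factor of order $T_n$, with $T_n$ of order $nr^{-1}\log(1/r)$. We reduce the exponent to
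$\min\{\lfloor (n-1)/2\rfloor,\lfloor 64/r^2\rfloor\}(\lceil\log_2(2/r)\rceil+2)+2$
in every dimension. The convergence time is thus polynomial in $1/r$ for fixed $n$ and $\delta$, and the exponent is bounded in $n$ for fixed $r$. The proof also covers a class of dependent and undirected random graphs. A lower bound, based on time-varying graph distributions, shows that for fixed $n$ the worst-case exponent in the limit $\delta\to0$ is asymptotic to $\lfloor (n-1)/2\rfloor\log_2(1/r)$ as $r\to0$.
\end{abstract}

\section{Introduction}

In a bounded confidence (BC) model, an agent ignores every opinion that is too far from its own; see \citet{survey} for a survey. The two standard examples are the Hegselmann--Krause (HK) model \citep{HK}, where all agents average at once, and the Deffuant--Weisbuch (DW) model \citep{DW}, where one random pair meets at each step.

With a common confidence bound, the HK model stops after polynomially many steps \citep{BBCN,Martinsson}. Unequal bounds make influence one-sided, and the behavior changes. The heterogeneous DW model still converges almost surely \citep{Chen20,Chen25}. The heterogeneous HK model was conjectured to converge \citep{MB}, but \citet{ET}, building on \citet{HOW}, recently found a periodic orbit with six agents.

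Random communication restores convergence. \citet{CCMB} introduced the \emph{random interaction bounded confidence} (RIBC) model, in which the HK rule is applied along the edges of independent random digraphs and every digraph has probability at least $\delta$. They proved that an equilibrium is reached in finite time almost surely (a.s.), and that the mean-square error decays exponentially on the time scale $T_n\delta^{-\lfloor T_n\rfloor}$. Here $T_n$ has order $nr_n^{-1}\log(1/r_n)$ when the smallest confidence bound $r_n$ is small. We know of no better rate for this model. Their proof waits for one run of graphs that steers the system all the way to equilibrium. Such a run may need $1/r_n$ steps, so this method cannot avoid a bound exponential in $1/r_n$.

This paper replaces the single long run by many short ones, each of which makes progress that cannot be undone. We obtain an exponent of order $\min\{n,r_n^{-2}\}\log(4/r_n)$ in every dimension. For $n=100$ and $r_n=0.1$, the exponent falls from about $86{,}000$ to $345$. The argument needs only three kinds of events to have conditional probability bounded below, so independence and full support can both be dropped. We then prove a lower bound within the original class of \citet{CCMB}. Together, the two bounds determine the leading term of the worst-case exponent of $1/\delta$, including its constant, as $r_n\to0$ with $n$ fixed.

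Section~\ref{sec:model} gives the model and the results, Section~\ref{sec:proof} proves them, and Section~\ref{sec:concl} lists what remains open. One lengthy verification is left to the Appendix.

\section{The model and main results}\label{sec:model}

We begin with the conditions on the random graphs and then state the upper and lower bounds.

\subsection{Preliminaries and assumptions}

Let $\mathcal V=\{1,\dots,n\}$ with $n\geq3$. Agent $i$ holds an opinion $\x_i(t)\in\mathbb R^d$ at time $t=0,1,\dots$, and $\|\cdot\|$ is the Euclidean norm. We always assume that $\|\x_i(0)\|\leq1$ for all $i$, and that the confidence bounds satisfy $r_1\geq\dots\geq r_n>0$ and $r_n<2$.

The interactions at time $t$ form a random set $\Ed_t\subseteq\mathcal A:=\{(i,j)\in\mathcal V^2: i\neq j\}$. We say that $i$ \emph{listens to} $j$ if $(i,j)\in\Ed_t$. The hypothesis of \citet{CCMB}, for a given initial state, is that
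\begin{equation}\label{eq:delta}
\Ed_0,\Ed_1,\dots\text{ are independent and }\ \Prob(\Ed_t=\Ed)\geq\delta>0\quad\forall\,\Ed\subseteq\mathcal A,\ t\geq0 .
\end{equation}
The distribution may depend on $t$, and necessarily $\delta\leq2^{-n(n-1)}$. Our upper bound needs less. Let $(\F_t)$ be a filtration such that $\x(0)$ is $\F_0$-measurable and $\Ed_t$ is $\F_{t+1}$-measurable.

\begin{assum}\label{as}
There are $\varepsilon,\kappa\in(0,1]$ such that a.s., for all $t\geq0$ and $i\neq j$,
\begin{align}
\Prob(i\text{ listens to $j$ and to nobody else at time }t\mid\F_t)&\geq\varepsilon,\label{A1}\\
\Prob(\text{all agents other than $j$ listen to $j$ at time }t\mid\F_t)&\geq\varepsilon,\label{A2}\\
\Prob(\Ed_t=\mathcal A\mid\F_t)&\geq\kappa.\label{A3}
\end{align}
\end{assum}

\begin{exmp}\label{ex}
The events in \eqref{A1} and \eqref{A2} each consist of $2^{(n-1)^2}$ edge sets. Hence \eqref{eq:delta} implies Assumption~\ref{as} with $\varepsilon=2^{(n-1)^2}\delta$ and $\kappa=\delta$. For i.i.d.\ directed Erd\H{o}s--R\'enyi graphs with edge probability $p\in(0,1)$, we may take $\varepsilon=\min\{p,1-p\}^{n-1}$ and $\kappa=p^{n(n-1)}$. Undirected Erd\H{o}s--R\'enyi graphs violate \eqref{eq:delta}, but satisfy Assumption~\ref{as} with the same $\varepsilon$ and $\kappa=p^{n(n-1)/2}$.
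\end{exmp}

\subsection{The RIBC model and main results}

Agent $i$ \emph{trusts} $j$ at time $t$ if $\|\x_i(t)-\x_j(t)\|\leq r_i$. Its set of \emph{neighbors} $\mathcal N_i(t)$ consists of the agents that it both listens to and trusts. The RIBC system is
\begin{equation}\label{eq:model}
\x_i(t+1)=\frac{1}{1+|\mathcal N_i(t)|}\Big(\x_i(t)+\sum_{j\in\mathcal N_i(t)}\x_j(t)\Big),\qquad i\in\mathcal V.
\end{equation}
Two agents are \emph{connected} if at least one trusts the other. A state is an \emph{equilibrium} if connected agents have equal opinions; such a state never changes. Let $\tau$ be the first time at which $\x(t)$ is an equilibrium. When $\tau<\infty$ a.s., put $\x^*=\x(\tau)$ and
\[
\mathrm{MSE}(t):=\sum_{i=1}^n\E\|\x_i(t)-\x_i^*\|^2 .
\]
We also write
\[
L:=\Big\lceil\log_2\frac{\min\{r_1,2\}}{r_n}\Big\rceil,\qquad
L_0:=\Big\lceil\log_2\frac2{r_n}\Big\rceil,\qquad
m:=\min\Big\{\Big\lfloor\frac{n-1}2\Big\rfloor,\Big\lfloor\frac{64}{r_n^2}\Big\rfloor\Big\}.
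\]
The main theorem of \citet{CCMB} states that, under \eqref{eq:delta}, $\tau<\infty$ a.s.\ and
$\mathrm{MSE}(t)\leq4n(1-\delta^{\lfloor T_n\rfloor})^{\lfloor t/(\lfloor T_n\rfloor+1)\rfloor}$, where
\[
T_n=\Big[3n-2+8\Big(\frac2{r_n}-1\Big)\Big(n+\frac53-2\log(n+2)\Big)\Big](L_0+1)+n-2 .
\]
Our proofs do not use that theorem.

\begin{thm}\label{thm:upper}
\textbf{\textup{(Convergence time and rate)}}
Let the RIBC system \eqref{eq:model} satisfy Assumption~\ref{as}. Then, for every dimension and every initial state,
\begin{enumerate}
\item an equilibrium is reached in finite time a.s., and
\[
\E\tau\leq T:=\frac{2(L+3)}{\kappa}\Big(\frac{512\,n^2}{r_n^2\,\varepsilon^{L+2}}\Big)^{m};
\]
\item $\Prob(\tau>t)\leq2^{-\lfloor t/(3T)\rfloor}$ and $\mathrm{MSE}(t)\leq4n\,2^{-\lfloor t/(3T)\rfloor}$ for all $t\geq0$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:delta}
\textbf{\textup{(Rate under the original condition)}}
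Assume \eqref{eq:delta} and let $T^*:=m(L_0+2)+2$. Then
\[
\E\tau\leq\delta^{-T^*}\qquad\text{and}\qquad \mathrm{MSE}(t)\leq4n\,2^{-\lfloor t\,\delta^{T^*}\rfloor}\quad\forall\,t\geq0 .
\]
\end{cor}

Since $T_n\geq(3n-2)(L_0+1)$, we always have $T^*<\lfloor T_n\rfloor$. For fixed $n$ and $\delta$, the time $\delta^{-T^*}$ is polynomial in $1/r_n$. For directed Erd\H{o}s--R\'enyi graphs with $p$ and $r_n$ fixed, Theorem~\ref{thm:upper} gives $\E\tau\leq p^{-n^2}e^{O(n)}$, whereas the earlier time scale is $e^{\Theta(n^3)}$.

\begin{thm}\label{thm:lower}
\textbf{\textup{(Lower bound)}}
Let $k$ and $g$ be integers with $1\leq k\leq(n-1)/2$ and $g\geq2$. Suppose that $d=1$, $r_2=\dots=r_n=r$, and
\begin{equation}\label{eq:ratio}
2^{g+6}k^3g^2\,r\leq r_1\leq\frac1{k+1}.
\end{equation}
Then there is an initial state such that, for every sufficiently small $\delta>0$, some sequence $(\Ed_t)$ satisfying \eqref{eq:delta} has
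\[
\Prob\big(\tau>\delta^{-k(g-1)}\big)\geq\tfrac12
\qquad\text{and}\qquad
\mathrm{MSE}(t)\geq r^2\quad\forall\,t\leq\delta^{-k(g-1)} .
\]
For $k=1$ the sequence can be taken i.i.d.
\end{thm}

To compare the two theorems, let $\bar\tau(n,r,\delta)$ be the supremum of $\E\tau$ over all dimensions, initial states, confidence bounds with $r_n=r$, and sequences satisfying \eqref{eq:delta}. The \emph{worst-case exponent} is
\[
\Gamma(n,r):=\limsup_{\delta\to0}\frac{\log\bar\tau(n,r,\delta)}{\log(1/\delta)} .
\]

\begin{cor}\label{cor:sharp}
\textbf{\textup{(Asymptotics of the worst-case exponent)}}
For $n\geq3$ and $0<r\leq1/4$,
\[
\log_2\frac1r-4\log_2n-2\log_2\log_2\frac1r-8
\ \leq\ \frac{\Gamma(n,r)}{\lfloor(n-1)/2\rfloor}\ \leq\ \log_2\frac1r+5 .
\]
In particular, $\Gamma(n,r)\sim\lfloor(n-1)/2\rfloor\log_2(1/r)$ as $r\to0$, provided that $\log n=o(\log(1/r))$.
\end{cor}

\begin{rem}
No bound on the time needed to steer the system to equilibrium can give Corollary~\ref{cor:delta}. Take $r_1=2$ and $r_2=\dots=r_n=r$, and start agents $2$ and $3$ at antipodal unit vectors. Every equilibrium is then a consensus, and these two agents each move at most $r$ per step. So every sequence of graphs needs at least $1/r$ steps.
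\end{rem}

\section{Proof of main results}\label{sec:proof}

The proofs proceed as follows.
\begin{itemize}
\item Lemma~\ref{lem:cap} considers a thin cap of a ball that contains all opinions. If an agent in the cap is connected to an agent outside it, then $L+2$ favorable steps push the convex hull inward permanently.
\item While no such connection exists, the agents outside the caps form a separate system, with two fewer agents and in a smaller ball. This gives the recursion of Lemma~\ref{lem:rec}.
\item For the lower bound, one open-minded agent moves along a chain of $2k$ closed-minded agents. Passing each of them takes $g$ unlikely steps (Lemma~\ref{lem:barrier}). A fixed schedule repairs the inner part of the chain before damage accumulates (Lemmas~\ref{lem:proc}--\ref{lem:prob}).
\end{itemize}
Several ingredients have precedents. Letting an open-minded agent approach a group repeatedly and then drag it is the maneuver of \citet{Chen20,Chen25} and \citet{CCMB}. Induction on the number of agents over periods in which the system is decoupled appears in \citet{Chazelle}, and \citet{BBCN} measure progress by an extreme agent. Shifting a ball toward a farthest point is the step of \citet{BC}. Repairing rarer damage on longer time scales is an idea from fault-tolerant computation \citep{Gacs}.

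\subsection{Pushing a cap inward}

Put $\eta:=r_n^2/64$. By \eqref{eq:model}, the convex hull of the opinions never grows. The same holds for any group of agents while it has no connection with the others.

Assumption~\ref{as} is preserved if we restart at a finite stopping time $\sigma$, condition on an event of $\F_\sigma$, or restrict the graphs to a subset of the agents. In this subsection and the next, a \emph{system} has at most $n$ agents, has confidence bounds in $[r_n,r_1]$, and satisfies Assumption~\ref{as}. The constants $n,r_n,r_1,L,\eta,\varepsilon,\kappa$ keep their original values.

\begin{lem}\label{lem:cap}
Suppose that at a finite stopping time $\sigma$ all opinions lie in $\mathcal B=\{\z:\|\z\|^2\leq s\}$, where $s\leq1$. For an $\F_\sigma$-measurable $\bv\in\mathcal B$, put
\[
\phi(t):=\max_i\langle\bv,\x_i(t)\rangle,\qquad
\mathcal C:=\{\z\in\mathcal B:\langle\bv,\z\rangle>s-2\eta\}.
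\]
Then $\mathcal C$ lies within distance $r_n/4$ of $\bv$. If $\phi(\sigma)>s-\eta$, and at time $\sigma$ an agent in $\mathcal C$ is connected to an agent outside $\mathcal C$, then
\[
\Prob\Big(\phi(\sigma+L+2)\leq\phi(\sigma)-\frac{\eta}{2n}\ \Big|\ \F_\sigma\Big)\geq\varepsilon^{L+2}.
\]
\end{lem}

\begin{proof}
For $\z\in\mathcal C$ we have $\|\z-\bv\|^2\leq2s-2\langle\bv,\z\rangle<4\eta=(r_n/4)^2$, which is the first claim.

The function $\phi$ is nonincreasing. Call $\z$ \emph{low} if $\langle\bv,\z\rangle\leq\phi(\sigma)-\eta/2$. A point of $\mathcal B\setminus\mathcal C$ satisfies $\langle\bv,\z\rangle<\phi(\sigma)-\eta$. It is therefore low, and so is its midpoint with any opinion held at a time $t\geq\sigma$. If $\mathcal C$ ever contains no agent, then $\phi$ has already dropped by $\eta$ and we stop.

We prescribe at most $L+2$ consecutive events. Each is chosen from the past and is of type \eqref{A1} or \eqref{A2}, so they all occur with conditional probability at least $\varepsilon^{L+2}$. Edges that are not mentioned are arbitrary.

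\emph{First step.} Of the two connected agents, let $j$ be one with the larger confidence bound, and let it listen only to the other. It moves to their midpoint, which is low. The quantity $D:=\|\x_j-\bv\|-r_n/4$ now satisfies $D\leq\frac12\min\{r_j,2\}$.

\emph{Approach.} While $D>r_n/2$, agent $j$ is outside $\mathcal C$, and we let it listen only to an agent currently in $\mathcal C$. Their distance is at most $D+r_n/2\leq r_j$, so $j$ moves to their midpoint. This point is low, and the new value of $D$ is at most half the old one. After at most $L$ such steps, $D\leq r_n/2$.

\emph{Last step.} Now $\x_j$ is low and within distance $r_n$ of every point of $\mathcal C$. Let all other agents listen to $j$. Those in $\mathcal C$ have $j$ as a neighbor, while $j$ and the agents outside $\mathcal C$ hold low opinions themselves. Every new opinion thus gives weight at least $1/n$ to a low point, so $\phi\leq\phi(\sigma)-\eta/(2n)$.
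\end{proof}

\subsection{A recursion for the convergence time}

For $q\leq n$ and $0<s\leq1$, let $F(q,s)$ be the supremum of $\E\tau$ over systems with at most $q$ agents whose initial opinions lie in a ball of squared radius $s$. It is nondecreasing in both arguments. By the remark before Lemma~\ref{lem:cap}, it also bounds the conditional expected remaining time from any such state reached at a stopping time.

Put $c_0:=(L+3)/\kappa$. Then
\begin{equation}\label{eq:base}
F(q,s)\leq c_0\qquad\text{if } q\leq2 \text{ or } s\leq16\eta .
\end{equation}
Indeed, if $s\leq16\eta$, all distances are at most $r_n$, and the first step with $\Ed_t=\mathcal A$ gives consensus. Two agents that are not connected are in equilibrium. If they are connected, their distance never grows, and each complete graph either halves it or merges them. Hence $L+1$ complete graphs merge them.

\begin{lem}\label{lem:rec}
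Let $M:=2n^2\varepsilon^{-(L+2)}$. For $3\leq q\leq n$ and $16\eta<s\leq1$,
\[
F(q,s)\leq F(q,s-\eta/4)+M\big[F(q-2,s-\eta)+c_0\big].
\]
\end{lem}

\begin{proof}
We may assume that the right side is finite and that the ball is centered at the origin. For each agent $l$, let $\bv_l:=\x_l(0)$, and let $\phi_l$ and $\mathcal C_l$ be as in Lemma~\ref{lem:cap} with $\bv=\bv_l$. Call $l$ \emph{live} at time $t$ if $\phi_l(t)>s-\eta$. The integer
\[
\Phi(t):=\sum_l\Big\lceil\frac{2n}\eta\max\{\phi_l(t)-s+\eta,\,0\}\Big\rceil
\]
is nonincreasing and lies in $[0,2n^2]$. It is positive exactly when some index is live.

We divide time into epochs. Let $t_0$ be $0$ or the end of an epoch. For each $l$ live at $t_0$, let $O_l$ be the set of agents in $\mathcal C_l$ at $t_0$. Let $I$ be the set of agents that belong to none of these sets. For $i\in I$ we have $\langle\bv_l,\x_i(t_0)\rangle\leq s-\eta$ for every $l$, live or not. Since $\x_i(t_0)$ is a convex combination of the $\bv_l$,
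\begin{equation}\label{eq:inner}
\|\x_i(t_0)\|^2\leq s-\eta\qquad\forall\,i\in I.
\end{equation}

\emph{Stopping.} We stop at $t_0$ if the state is an equilibrium, or if at most one agent is outside $I$. In the second case, choose an agent $a$ such that all others are in $I$, and put $\lambda=\eta/(4s)$. Then $\|\x_a-\lambda\x_a\|\leq(1-\lambda)\sqrt s$, and by \eqref{eq:inner},
\[
\|\x_i-\lambda\x_a\|\leq\sqrt{s-\eta}+\lambda\sqrt s\leq(1-\lambda)\sqrt s\qquad\forall\,i\neq a .
\]
All opinions thus lie in a ball of squared radius $(1-\lambda)^2s\leq s-\eta/4$. In both cases, the expected remaining time is at most $F(q,s-\eta/4)$.

\emph{Length of an epoch.} If we do not stop, then $|I|\leq q-2$ and $\Phi(t_0)\geq1$. Let $t_1\geq t_0$ be the first time at which the state is an equilibrium or, for some $l$ live at $t_0$, an agent of $O_l$ is connected to an agent outside $O_l$. The new epoch runs from $t_0$ to $t_1+L+2$.

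Partition the agents according to which of the sets $O_l$ contain them. Until $t_1$, the classes evolve as separate systems. By \eqref{eq:inner}, the class $I$, run in isolation with the same graphs, reaches an equilibrium in expected time at most $F(q-2,s-\eta)$. Every other class lies in some $\mathcal C_l$, so it has diameter at most $r_n/2$ and merges at the first complete graph. If all classes are in equilibrium and no two are connected, the whole state is an equilibrium. Hence, given $\F_{t_0}$, the expected length of the epoch is at most
\begin{equation}\label{eq:epoch}
F(q-2,s-\eta)+\frac1\kappa+L+2\leq F(q-2,s-\eta)+c_0 .
\end{equation}

\emph{Number of epochs.} Call an epoch \emph{successful} if it ends in an equilibrium or if $\Phi$ decreases during it. At most $2n^2$ epochs are successful.

Suppose that $\x(t_1)$ is not an equilibrium, and let $l$ be an index that defines $t_1$. The sets $\mathcal C_l$ and $\mathcal B\setminus\mathcal C_l$ are convex, and $O_l$ had no connection with its complement during $[t_0,t_1)$. So $O_l$ is still the set of agents in $\mathcal C_l$ at $t_1$. If $l$ is no longer live, $\Phi$ has already decreased. Otherwise Lemma~\ref{lem:cap} applies at $t_1$, and $\Phi$ decreases with conditional probability at least $\varepsilon^{L+2}$.

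Each epoch therefore succeeds with probability at least $\varepsilon^{L+2}$, given the history at its start. If $N$ is the number of epochs, then $\varepsilon^{L+2}\sum_{j\geq1}\Prob(N\geq j)\leq2n^2$, that is, $\E N\leq M$. Whether an epoch takes place is known at its start. By \eqref{eq:epoch}, the expected total length of the epochs is thus at most $M[F(q-2,s-\eta)+c_0]$.
\end{proof}

\subsection{Design of a slowly converging system}\label{sec:lower}

We now work under the hypotheses of Theorem~\ref{thm:lower}. Put
\[
B:=kg,\qquad u:=3B^2r,\qquad \omega:=ku,\qquad h:=r_1-4\omega .
\]
Then $B\geq2$, $\omega\geq12r$, and \eqref{eq:ratio} gives $h\geq2^{g+4}\omega$.

Agent $1$ is the \emph{walker}. Its opinion is denoted by $y$, and $y(0)=0$. Another $2k$ agents are the \emph{posts}, relabeled $j=1-k,\dots,k$. Post $j$ has opinion $p_j=z_j+e_j$, where $z_j:=(j-\frac12)h$ and $e_j(0)=0$. Any remaining agents start at $1$. They are more than $r_1$ away from $[z_{1-k},z_k]$, so they never move or influence the chain, and we ignore them.

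For $1\leq j\leq k$, posts $j$ and $1-j$ form \emph{layer} $j$. The reflection $y\mapsto-y$, $j\mapsto1-j$ exchanges the two halves of the chain. Define thresholds $Y_0<Y_1<\dots<Y_{B-1}$ by
\[
Y_{(j-1)g+a}:=z_j+\omega-2^{-a-2}h,\qquad 1\leq j\leq k,\quad 0\leq a<g .
\]
A state is \emph{regular} if $|y|\leq Y_{B-1}$ and $|e_j|\leq\omega$ for all $j$. In a regular state, consecutive posts are between $h-2\omega$ and $h+2\omega$ apart. Hence a post can trust only the walker, and it moves at most $r/2$ in one step. Also, a walker within $2\omega$ of a post trusts the adjacent posts.

Call a graph \emph{$i$-safe} if, for every $j>i$, the walker listens to post $j-1$ whenever it listens to post $j$, and the reflected condition holds too.

\begin{lem}\label{lem:barrier}
Consider a regular state with $|y|\leq Y_c$, where $c=(j-1)g+a$ and $0\leq a<g$. Let $y'$ be the next opinion of the walker. Then
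\begin{enumerate}
\item no post in a layer $\geq j$ moves, whatever the graph;
\item $|y'|\leq Y_{c+1}$ whatever the graph, provided that $c+1<B$;
\item $|y'|\leq Y_c$ if the graph is $i$-safe for some $i<j$.
\end{enumerate}
\end{lem}

\begin{proof}
By reflection, it suffices to treat the right half and to bound $y'$ from above. Since $2^{-a-2}h\geq8\omega$, we have $y\leq z_j-7\omega$. Thus $p_j-y\geq6\omega>r$, which proves (i). If $j<k$, then also $p_{j+1}-y\geq h+6\omega>r_1$. So the walker trusts no post to the right of post $j$.

The walker and the posts to the left of post $j$ lie at or below $Y_c$, and post $j$ has weight at most $1/2$ in the average. Hence $y'\leq\frac12(Y_c+z_j+\omega)\leq Y_{c+1}$, which is (ii).

Claim (iii) is clear unless post $j$ is a neighbor of the walker. In that case $p_j-r_1\leq y\leq p_j$, so $-6\omega\leq y-p_{j-1}\leq h+2\omega$. By safety, post $j-1$ is a neighbor as well. The mean of these two posts is at most $z_j+\omega-h/2\leq Y_c$, and every other term of the average is at most $Y_c$.
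\end{proof}

We next define a deterministic schedule of graphs. Put $\alpha:=r/(24\omega)$. Choose, in this order, a positive integer $P$, a number $\zeta$ and a positive integer $H$ with
\[
(1-\alpha^{2k})^P\omega\leq\frac r2,\qquad \zeta=\frac r{4kPB},\qquad 2^{1-H}r_1\leq\zeta .
\]
A \emph{stage} repeats one graph $H$ times. Each graph below contains only the edges mentioned. Let $U_j$ be the set of posts in layers $1,\dots,j$.
\begin{itemize}
\item A \emph{reset} has $k$ stages, in which the walker listens to $U_k,U_{k-1},\dots,U_1$ in turn.
\item A \emph{visit} to post $j$, for $1\leq j<k$, begins with a reset. Then come $j$ stages in which the walker listens to the single posts $1,2,\dots,j$ in turn. In the next stage it listens to posts $j-1,j,j+1$. In the last stage, the walker and post $j$ listen to each other. A visit to post $1-j$ is the reflection of this.
\item A \emph{repair of rank $i$}, for $1\leq i<k$, consists of $P$ sweeps. Each sweep visits posts $1-i,\dots,i$ from left to right.
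\item A \emph{frame of rank $i$}, for $0\leq i<k$, consists of $B$ resets followed, if $i\geq1$, by $B$ repairs of rank $i$. All frames are padded to a common length $W\geq2$ with steps in which the walker listens to $U_1$.
\end{itemize}
In a frame of rank $i$, every graph is $i$-safe, and no post in a layer above $i$ listens to anyone. None of these objects depends on $\delta$.

Let $\Delta:=\lceil\delta^{-(g-1)}\rceil$. The schedule consists of the frames $f=1,\dots,\Delta^k-1$, where the rank of $f$ is the largest $i$ such that $\Delta^i$ divides $f$. Afterwards the walker listens to $U_1$ forever.

Independently at each step, a \emph{fault} occurs with probability $\gamma:=2^{n(n-1)}\delta$. At a fault, $\Ed_t$ is a uniformly random subset of $\mathcal A$. Otherwise it is the scheduled graph. This sequence satisfies \eqref{eq:delta}. For $k=1$ the schedule is constant, so the sequence is i.i.d.

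Write $D_j:=\max\{|e_j|,|e_{1-j}|\}$ for the displacement of layer $j$.

\begin{lem}\label{lem:proc}
As long as every step starts from a regular state, the following hold.
\begin{enumerate}
\item A fault-free reset ends with $|y|\leq Y_0$.
\item A fault-free visit to post $j$ moves no other post and moves post $j$ at most once. It replaces $e_j$ by $(1-2\beta)e_j+\beta(e_{j-1}+e_{j+1})+\xi$, for some $\beta\in[\alpha,1/6]$ and $|\xi|\leq\zeta$.
\item During a visit, or an initial part of one, that contains $\nu\geq1$ faults, each post travels at most $3\nu r/2$.
\item A fault-free repair of rank $i$ ends with $D_j\leq D_{i+1}+r$ for all $j\leq i$.
\end{enumerate}
\end{lem}

The proof is given in Appendix~\ref{app}.

Let $N_f$ be the number of faults in frames $f-1$ and $f$, and let $\rho_f$ be the larger of their ranks. Here frame $0$ is empty and has rank $0$. Call frame $f$ \emph{$j$-critical} if $g\rho_f+N_f\geq gj$. A \emph{$j$-run} is a maximal interval of frames in $\{1,\dots,\Delta^k-1\}$ whose ranks are all below $j$. Consider the following event:

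\medskip
\noindent\textbf{(G)} No frame is $k$-critical and, for $1\leq j<k$, each $j$-run has at most $2B$ frames that are $j$-critical.

\begin{lem}\label{lem:survive}
On \textup{(G)}, the state is regular at all times $t\leq(\Delta^k-1)W$.
\end{lem}

\begin{proof}
The initial state is regular. We use induction on time, so Lemmas~\ref{lem:barrier} and~\ref{lem:proc} apply to all steps taken so far. We prove along the way that
\begin{equation}\label{eq:inv}
D_j\leq(k-j)u\quad(1\leq j\leq k)\qquad\text{at the end of every frame.}
\end{equation}
Let $f$ be the current frame and $i$ its rank. By (G), $g\rho_f+N_f<B$.

\emph{The walker.} If $f>1$, one of the $B$ resets of frame $f-1$ is fault-free and ends with $|y|\leq Y_0\leq Y_{g\rho_f}$. If $f=1$, this bound holds at time $0$. Since that moment, at most $N_f$ faults have occurred, and all other graphs have been $\rho_f$-safe. By Lemma~\ref{lem:barrier}(ii) and (iii),
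\[
|y|\leq Y_{g\rho_f+N_f}\leq Y_{B-1}\qquad\text{throughout frame }f .
\]
By Lemma~\ref{lem:barrier}(i), layer $j$ can therefore move only in a $j$-critical frame. In particular, $D_k=0$.

\emph{The posts during the frame.} Layers above $i$ move only at faults, hence by at most $Br/2$ in the frame. The frame has fewer than $B$ faults and at most $2kPB$ visits. Start from the beginning of the frame or from the end of any repair. By Lemma~\ref{lem:proc}(ii) and (iii), the quantity $\max_{j\leq i+1}D_j$ grows during the rest of the frame by at most
\begin{equation}\label{eq:growth}
\tfrac32Br+2kPB\zeta\leq2Br .
\end{equation}
By \eqref{eq:inv} for the previous frame, all displacements remain at most $(k-1)u+2Br\leq\omega$. So the state stays regular.

\emph{The posts at the end of the frame.} Suppose first that $1\leq j\leq i$. One of the $B$ repairs is fault-free, and during it $D_{i+1}\leq(k-i-1)u+Br/2$. By Lemma~\ref{lem:proc}(iv) and \eqref{eq:growth}, the frame ends with
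\begin{equation}\label{eq:fresh}
D_j\leq(k-i-1)u+\tfrac12Br+r+2Br\leq(k-j-1)u+3Br .
\end{equation}
Suppose next that $i<j<k$. The current $j$-run began at time $0$ or just after a frame of rank at least $j$, so the last bound in \eqref{eq:fresh} held at its start. Since then, layer $j$ has moved only at faults in at most $2B$ critical frames, hence by at most $B^2r$. As $3Br+B^2r\leq u$, we get \eqref{eq:inv} in both cases.
\end{proof}

\begin{lem}\label{lem:prob}
The probability of \textup{(G)} tends to $1$ as $\delta\to0$.
\end{lem}

\begin{proof}
The implied constants below do not depend on $\delta$. Fix a $j$-run, where $1\leq j\leq k$. All its frames have $\rho_f<j$, except the first one when the run follows a frame of rank at least $j$. For $i<j$, at most $2\Delta^{j-i}$ of its frames have $\rho_f=i$. Such a frame is $j$-critical only if $N_f\geq g(j-i)$, which has probability at most $(2W\gamma)^{g(j-i)}$. The expected number of $j$-critical frames with $\rho_f<j$ in the run is therefore at most
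\[
\mu:=2\sum_{l=1}^{k}\big(\Delta(2W\gamma)^g\big)^{l}=O(\delta).
\]
The only $k$-run is the whole schedule, so a $k$-critical frame exists with probability at most $\mu$.

Let $j<k$. If the run has more than $2B$ frames that are $j$-critical, then at least $B$ of them have $\rho_f<j$ and indices of the same parity. The variables $N_f$ with $f$ of a given parity are independent. A union bound over sets of $B$ frames shows that this has probability at most $2\mu^B$. There are at most $k\Delta^k$ runs in all, and $k\Delta^k\mu^B=O(\delta^{kg-k(g-1)})=O(\delta^k)$.
\end{proof}

\subsection{Final proofs}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $q\geq3$ and $16\eta<s\leq1$. Apply Lemma~\ref{lem:rec} repeatedly to its own first term, until the squared radius is at most $16\eta$. This takes at most $4/\eta-63$ applications. By \eqref{eq:base} and the monotonicity of $F$,
\[
F(q,s)+c_0\leq2c_0+\Big(\frac4\eta-63\Big)M\big[F(q-2,s-\eta)+c_0\big]
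\leq\frac{4M}\eta\big[F(q-2,s-\eta)+c_0\big].
\]
Starting from $(q,s)=(n,1)$, we reach one of the cases in \eqref{eq:base} after at most $m$ uses of this inequality. Hence $F(n,1)\leq2c_0(4M/\eta)^m=T$, which proves (i).

By Markov's inequality, from any time and given any history, an equilibrium is reached within $\lceil2T\rceil\leq3T$ further steps with probability at least $1/2$. This gives the tail bound. Finally, $\x(t)=\x^*$ on $\{\tau\leq t\}$, and always $\|\x_i(t)-\x_i^*\|\leq2$. So $\mathrm{MSE}(t)\leq4n\Prob(\tau>t)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:delta}]
Take $\varepsilon=2^{(n-1)^2}\delta$ and $\kappa=\delta$, as in Example~\ref{ex}. Since $L\leq L_0$ and $r_n^{-2}\leq4^{L_0-1}$,
\[
3T\leq6(L_0+3)\,a_n^m\,\delta^{-(T^*-1)},\qquad a_n:=128\,n^2\,4^{L_0}\,2^{-(n-1)^2(L_0+2)} .
\]
Here $L_0\geq1$, $a_3=\frac92\,4^{-L_0}$, and $a_{n+1}\leq a_n/2$. Thus $a_n<1$ for $n\geq4$, while $m=1$ for $n=3$. In all cases $a_n^m\leq a_3$, and $6(L_0+3)a_3\leq27<2^{n(n-1)}\leq1/\delta$. Therefore $3T\leq\delta^{-T^*}$, and Theorem~\ref{thm:upper} gives both claims.
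\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the system of Section~\ref{sec:lower}. For small $\delta$, the event (G) has probability at least $1/2$ by Lemma~\ref{lem:prob}, and $(\Delta^k-1)W\geq\delta^{-k(g-1)}$. On (G), Lemma~\ref{lem:survive} shows that $\x(t)$ is regular for every $t\leq\delta^{-k(g-1)}$.

In a regular state, the walker lies between two consecutive posts. Both are within $h+2\omega=r_1-2\omega$ of it, and they are at least $h-2\omega>2\omega$ apart. If every opinion is changed by at most $\omega$, the walker still trusts two posts with different opinions, so the resulting state is not an equilibrium. Hence, on (G), we have $\tau>t$ and $\max_i\|\x_i(t)-\x_i^*\|>\omega$. This gives $\mathrm{MSE}(t)\geq\omega^2/2\geq r^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Let $k=\lfloor(n-1)/2\rfloor$ and $\lambda=\log_2(1/r)\geq2$. Theorem~\ref{thm:upper} with $\varepsilon=\kappa=\delta$ gives $\Gamma(n,r)\leq1+k(L_0+2)\leq k(\lambda+5)$.

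For the lower bound, put $g=\lfloor\lambda-4\log_2n-2\log_2\lambda-6\rfloor$. If $g\leq1$, the claimed bound is negative and there is nothing to prove. Otherwise $2\leq g\leq\lambda$, so $2^{g+6}k^3g^2r\leq k^3/n^4\leq1/(k+1)$. Theorem~\ref{thm:lower} with $r_1=1/(k+1)$ then gives $\Gamma(n,r)\geq k(g-1)$, which implies the claim.
\end{proof}

\section{Conclusions}\label{sec:concl}

Under condition \eqref{eq:delta}, the RIBC system reaches equilibrium in expected time $\delta^{-O(\min\{n,r_n^{-2}\}\log(4/r_n))}$ in every dimension. For fixed $n$, the worst-case exponent of $1/\delta$ is asymptotic to $\lfloor(n-1)/2\rfloor\log_2(1/r_n)$ as $r_n\to0$. The first factor counts the nested layers of agents that can shield one another, and the second is the number of unlikely steps needed to cross one layer.

Two questions remain. First, our bounds do not match when $n$ is large compared with $1/r$. Theorem~\ref{thm:lower} with $g=2$ and Corollary~\ref{cor:delta} only place $\sup_n\Gamma(n,r)$ between constant multiples of $r^{-1/4}$ and $r^{-2}\log(1/r)$ for small $r$. Second, the lower bound needs $\delta$ to be small in terms of $n$ and the confidence bounds, and for $k\geq2$ it uses distributions that vary in time. We do not know whether the factor $\lfloor(n-1)/2\rfloor$ is needed for i.i.d.\ graphs, and we do not claim that our rate is optimal for Erd\H{o}s--R\'enyi graphs.

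\appendix
\section{The proof of Lemma~\ref{lem:proc}}\label{app}

\emph{Part (i).} No post moves during a fault-free reset. We show, for $j=k,\dots,1$, that the stage with $U_j$ ends with $y\leq Y_{(j-1)g}=z_j+\omega-h/4$. The bound on $-y$ follows by reflection.

The stage starts with $y\leq Y_{jg}$ if $j<k$, and with $y\leq Y_{B-1}$ if $j=k$. In both cases $y-p_j\leq r_1$. While $y>p_j+2\omega$, post $j$ is the rightmost neighbor of the walker, so $y'-p_j\leq(y-p_j)/2$. After at most $H-1$ steps we therefore have $y\leq p_j+2\omega$. Consider any step from such a position.

Case I: post $j$ is not a neighbor. Then $y<p_j-r_1<z_{j-1}$, and every term of the average is at most $z_{j-1}+\omega\leq Y_{(j-1)g}$.

Case II: post $j$ is a neighbor. Then $-6\omega\leq y-p_{j-1}\leq h+4\omega=r_1$, so post $j-1$ is a neighbor too. Since $h\geq8\omega$,
\[
\frac{y+p_j+p_{j-1}}3\leq z_j-\frac h3+\frac{5\omega}3\leq Y_{(j-1)g}.
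\]
All other neighbors lie to the left of post $j-1$.

In both cases $y'\leq Y_{(j-1)g}\leq p_j+2\omega$, so the bound holds for the rest of the stage.

\emph{Part (ii).} By reflection, let $j\geq1$. After the reset, $|y|\leq h/4+\omega$, so the walker trusts post $1$. A stage of listening to one trusted post brings the walker within $2^{-H}r_1\leq2\omega$ of it, and the walker then trusts the next post. So the stage with posts $j-1,j,j+1$ starts with $|y-p_j|\leq2\omega$.

Let $\bar p:=(p_{j-1}+p_j+p_{j+1})/3$. Then
\[
\bar p-p_j=\tfrac13(e_{j-1}+e_{j+1}-2e_j),\qquad|\bar p-p_j|\leq\tfrac43\omega .
\]
While $|y-p_j|\leq2\omega$, all three posts are neighbors and $y'=(y+3\bar p)/4$, which preserves this inequality. The stage thus ends at a point $y_0$ with $|y_0-\bar p|\leq\zeta$ and $|y_0-p_j|\leq2\omega$.

In the last stage, the walker halves its distance to post $j$ until that distance is at most $r$. This takes at most $H-1$ steps. At the next step both move to their midpoint, and they stay there. So $p_j$ becomes $p_j+\theta(y_0-p_j)$ for some $\theta\leq1/2$. If $|y_0-p_j|\leq r$, then $\theta=1/2$. Otherwise the post moves by more than $r/4$, so $\theta\geq r/(8\omega)$. The claim follows with $\beta=\theta/3$ and $\xi=\theta(y_0-\bar p)$.

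\emph{Part (iii).} A scheduled step can move only the visited post, and only in the last stage. If it does, the post and the walker then coincide until the next fault. So at most $\nu+1$ scheduled steps and $\nu$ faults move any given post. Its total travel is at most $(2\nu+1)r/2\leq3\nu r/2$.

\emph{Part (iv).} Posts $-i$ and $i+1$ do not move during the repair; put $b:=D_{i+1}$. Suppose that a sweep starts with $|e_j|\leq b+X$ for $-i\leq j\leq i+1$, where $X\geq0$. By (ii), each update is, up to an error $\zeta$, a convex combination that gives weight at least $\alpha$ to the post on the left. By induction on $l$, the $l$-th visited post ends with
\[
|e_{l-i}|\leq b+(1-\alpha^l)X+l\zeta .
\]
Since $l\leq2k$, a sweep replaces $X$ by at most $(1-\alpha^{2k})X+2k\zeta$. We may start with $X=\omega$. After $P$ sweeps, $X\leq(1-\alpha^{2k})^P\omega+2kP\zeta\leq r$. \qed

\end{document}
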